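# Continuity and Algebraic Jumps in the Privacy of Hidden Integer Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Feedback coefficients are designed as real numbers and implemented as rationals. We ask whether the exact privacy of integer feedback with hidden rounding converges as this approximation improves. For discrete Gaussian noise, adaptive inputs and an unrestricted deadline, the answer depends on algebraic degree. With one tap $\gamma$ and at most $C$ participations, the privacy profile is discontinuous at $\gamma$ exactly when $\gamma$ is algebraic of degree between $2$ and $C+1$. This holds at every noise scale. At such a tap, the mechanism meets a privacy request that every sufficiently close rational tap violates. For arbitrary memory and nonzero taps, some budget has a discontinuity exactly when the taps are all algebraic and not all rational. For one tap, we also prove that the leading privacy cost per participation jumps at every algebraic irrational, for both small and large noise. In a small-noise limit, replacing the golden-ratio tap by its rational approximants raises a risk from $0.472$ to $0.618$.

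## 1 Introduction

An integer feedback mechanism adds fresh noise to each release and subtracts a randomly rounded combination of earlier noise values. Yang, Wen, Yu and Yuan [1] determine its differential privacy (DP) over all finite deadlines when the coefficients, or *taps*, are rational. Their adversary waits for a favorable noise register before changing an input. With denominator $B$, this register fixes a word of base-$B$ digits that governs later roundings.

That description changes completely under a small change of the tap. The answers appear more stable: at one request, [1] certifies risks near $8.431\times10^{-5}$ for tap $1/3$ and $8.399\times10^{-5}$ for tap $336/1009$. Is exact privacy a continuous function of the taps? In particular, does an accurate rational implementation inherit the guarantee of a real design?

One might expect trouble at rational taps, which offer only finitely many rounding phases. These turn out to be points of continuity, as are transcendental taps. An algebraic irrational behaves differently. Each phase is dense modulo one, but the minimal polynomial ties successive phases together and excludes the most revealing combination.

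**A continuous envelope.** Along rational approximations, the profile always converges to the value of a game with real preparation words (Theorem 2). This value bounds the true profile. The two agree if all taps are rational or some tap is transcendental.

**Jumps determined by degree.** For nonzero algebraic taps that are not all rational, the bound is strict once the budget is large enough (Theorem 3). We find the first such budget exactly for one tap, and to within one for general memory.

**Jumps in the leading cost.** For one tap and fixed risk, the privacy parameter grows as $Ca_*(\gamma)$. At an algebraic irrational, $a_*$ is continuous only if the zero register is an optimal preparation (Theorem 6). We rule this out for small and for large noise (Theorem 7).

Sections 3–6 give the statements and their main ideas. Section 7 evaluates one jump, and Appendices A–D contain the proofs.

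## 2 Related work

The noise is a mean-preserving rounded autoregression [4] with discrete Gaussian innovations [3]. The closest work is [1], which proves exact compilation, a participation rate and a deadline law for rational taps. We take three ideas from it: preparation by public waiting, convexity between rounding boundaries, and compensation of the likelihood by a bounded continuation value. Another version of that work [2] compares relaxations and deadlines. It uses Fourier frequencies of successive roundings, and observes that noise sometimes makes the register imitate zero for many steps. Both ideas enter Appendices C and D. These two papers fix rational taps, whereas we study dependence on the taps.

Finite arithmetic can break DP through the representation of outputs [5], and this loss can be bounded under suitable implementation assumptions [6]. In our setting outputs are integers and sampling is exact. Only the coefficient is approximated.

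Etkin and Ordentlich [7] prove that the degrees of freedom of Gaussian interference channels are discontinuous at nonzero rational gains. This is a precedent for arithmetic dependence in information theory, although our exceptional set is different. Fraenkel [8] derives identities for iterated floors of algebraic numbers, which are deterministic relatives of relation (4) below.

## 3 Mechanism, runs, and preparation words

### 3.1 The mechanism and its profile

Fix $m\ge1$, $\sigma>0$ and $\gamma\in\mathbb R^m$ with $\|\gamma\|_1<1$. Put $b=1/(2\sigma^2)$ and let $\nu(z)\propto e^{-bz^2}$ on $\mathbb Z$. With independent $\eta_t\sim\nu$ and $U_t$ uniform on $[0,1)$, start from a zero register and set
$$K_t=\eta_t-\Big\lfloor\sum_{i=1}^m\gamma_iK_{t-i}+U_t\Big\rfloor,\qquad Y_t=x_t+K_t.\tag{1}$$
Only $Y_t$ is public. For $\gamma=a/B$, this has the law studied in [1].

Two deterministic rules choose integer inputs from the public past. Their difference, the *action* $j_t=x_t^Q-x_t^P$, lies in $\{-1,0,1\}$. Every history has at most $C\ge1$ nonzero actions, called *participations*. For the transcript laws through time $T$, define
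$$\Delta_C^*(\varepsilon;\gamma)=\sup_{T<\infty}\ \sup_{\text{rules}}\ \sum_y\big(P_T(y)-e^\varepsilon Q_T(y)\big)_+ .$$
Let $\varepsilon_C^*(\delta;\gamma)$ be the least $\varepsilon\ge0$ at which this is at most $\delta$. The profile is *continuous at* $\gamma$ if $\Delta_C^*(\varepsilon;\cdot)$ is continuous there for every $\varepsilon\ge0$.

Write $(Fx)_t=x_t+\sum_i\gamma_ix_{t-i}$, and interpolate $\nu$ linearly:
$$\bar\nu(\xi)=\int_0^1\nu(\lfloor\xi+u\rfloor)\,du .\tag{2}$$
Label each output by its noise value $K_t$ in world $P$. Its conditional masses in the two worlds are $\bar\nu((FK)_t)$ and $\bar\nu((FK)_t-(Fj)_t)$. We call this pair of conditional laws a *row*.

### 3.2 Runs and words

A *run* begins with a participation and ends after $m$ consecutive zero actions. The registers of the two worlds then agree again. A run with $N$ participations has at most $mN+1$ rows.

Restart time in each run, with $K_t=j_t=0$ for $t\le0$. A *word* is a real sequence $\beta=(\beta_t)_{t\ge1}$ fixed before the run. It gives row masses
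$$\bar\nu(\xi_t)\ \text{ and }\ \bar\nu(\xi_t-h_t),\qquad \xi=FK+\beta,\quad h=Fj.\tag{3}$$
Translating the labels by a fixed integer sequence $k$ replaces $\beta$ by an *equivalent* word $\beta+Fk$ and preserves the experiment. Every word is equivalent to one with entries in $[0,1)$.

An initial register $(s_0,\dots,s_{1-m})\in\mathbb Z^m$ contributes the word $\beta_t=\sum_{i=t}^m\gamma_is_{t-i}$. These words and their equivalents are the *register words*.

In the *preparation game*, the adversary plays successive runs with total budget $C$ and chooses a word before each. With register words, the value is $\Delta_C^*$ (Appendix A.1). With all real words, denote the value by $\overline\Delta_C$. In both games, one word is shared by all branches of a run.

### 3.3 The degree of a tap vector

Let $\chi(z)=z^m+\gamma_1z^{m-1}+\dots+\gamma_m$. Define $D=D(\gamma)$ as the least degree of a nonzero integer polynomial divisible by $\chi$ in $\mathbb R[z]$, or $\infty$ if none exists. Thus $D=m$ exactly for rational taps, and $D<\infty$ exactly when all taps are algebraic. For $m=1$, $D$ is the degree of $\gamma$ over $\mathbb Q$.

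When $D<\infty$, take such a polynomial $f$ of degree $D$ with coprime coefficients. Write $q=f/\chi=\sum_{i=0}^Lq_iz^i$, where $L=D-m$.

**Lemma 1 (attainable words).** A finite word $(\beta_1,\dots,\beta_n)$ is a limit of register words if and only if
$$\sum_{i=0}^Lq_i\beta_{t+i}\in\mathbb Z\qquad(1\le t\le n-L).\tag{4}$$
There is no condition when $D=\infty$. If $\beta$ satisfies (4), so do $\xi$ and $h-\xi$ on every path.

For rational taps with least common denominator $B$, condition (4) says $\beta_t\in B^{-1}\mathbb Z$. This recovers the word realization of [1] without assuming that a particular tap numerator is coprime to $B$.

## 4 The continuous envelope

**Theorem 2 (limit of rational implementations).** For all $C$ and $\varepsilon$, the function $\overline\Delta_C(\varepsilon;\cdot)$ is Lipschitz and bounds $\Delta_C^*(\varepsilon;\cdot)$ from above. Equality holds when
$$D=m\qquad\text{or}\qquad D>m(C+1).\tag{5}$$
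Hence $\Delta_C^*(\varepsilon;\gamma')\to\overline\Delta_C(\varepsilon;\gamma)$ as rational $\gamma'\to\gamma$. Moreover, $\Delta_C^*(\varepsilon;\cdot)$ is continuous at $\gamma$ exactly when the two values agree there.

The two cases of (5) have different causes. For large $D$, no run is long enough to meet a relation, so register words are dense. For rational taps, register words form a grid that contains every rounding boundary, and convexity puts the optimum on that grid.

## 5 Algebraic degree and the participation budget

**Theorem 3 (strict gap).** Fix any $\sigma>0$. Suppose all taps are nonzero and $m<D<\infty$. Assume either $C\ge D/m$, or $m=1$ and $C\ge D-1$. There are thresholds
$$\varepsilon_\alpha=\frac{(m+3)C-2}{\sigma^2}\,\alpha+O(1)$$
such that $\Delta_C^*(\varepsilon_\alpha;\gamma)<\overline\Delta_C(\varepsilon_\alpha;\gamma)$ for a set of positive integers $\alpha$ of natural density one. If $m=1$ and $C\ge D$, then for every $\tau>0$ the ratio of these values is below $\tau$ on a set of density one.

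For $\delta$ strictly between the two values, the mechanism is $(\varepsilon_\alpha,\delta)$-DP and every sufficiently close rational implementation fails that request. Theorems 2 and 3 give the classification.

**Corollary 4 (classification).** At every noise scale:

1. For $m=1$, the profile with budget $C$ is discontinuous at $\gamma$ if and only if $\gamma$ is algebraic and $2\le\deg\gamma\le C+1$.
2. For any $m$ and nonzero taps, some budget has a discontinuous profile at $\gamma$ if and only if the taps are all algebraic and not all rational.

The proof weights each path by its contribution to the Rényi moment of order $\alpha$. For large $\alpha$, one action schedule dominates. Its best path has $h_t-\xi_t=\alpha s_t$ for a fixed integer pattern $s$. A real word supplies this path. A register word can approach it only if every $\alpha\sum_iq_is_{t+i}$ is nearly an integer, and we show that one of the sums is irrational.

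The loss recurs along a long run.

**Proposition 5 (exponential separation).** Let $m=1$, $\sigma>0$ and $2\le D<\infty$. There are thresholds $\varepsilon(C)=\Theta(C)$ with
$$\Delta_C^*(\varepsilon(C);\gamma)\le O(2^{-C/D})\,\overline\Delta_C(\varepsilon(C);\gamma).$$

## 6 The participation rate at fixed risk

Section 5 concerns small risks. We now fix the risk and let the budget grow, with $m=1$ and $0<\gamma<1$. Row $t$ has phase $y=\gamma K_{t-1}+\beta_t$, shift $h=h_t$ and Kullback–Leibler (KL) reward
$$g(y,h)=\sum_{\xi\in y+\mathbb Z}\bar\nu(\xi)\log\frac{\bar\nu(\xi)}{\bar\nu(\xi-h)}.$$
Let $\mathcal G$ be the total reward of a run and $N$ its number of participations. Take the supremum of $\mathbb E_P\mathcal G/\mathbb E_PN$ over run policies with bounded $N$. Call it $a_0$ when the word is zero, $a_*$ over register words, and $\bar a$ over all words. Then $a_0\le a_*\le\bar a$.

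**Theorem 6 (rate criterion).** Fix $\sigma>0$.

1. For every $0<\delta<1$, $\varepsilon_C^*(\delta;\gamma)/C\to a_*(\gamma)$.
2. The function $\bar a$ is continuous and equals $a_*$ at rational and transcendental taps. The function $a_*$ is continuous exactly where $a_*=\bar a$.
3. At an algebraic irrational, $a_*=\bar a$ if and only if $a_0=\bar a$.

Part 1 extends the rate of [1, Theorem 9] to real taps. For part 3, we show that every entry of an optimal word lies on a rounding boundary, even though these boundaries are dense. Up to equivalence, the only such word satisfying (4) is zero.

**Theorem 7 (rate jumps).** Let $\gamma\in(0,1)$ be an algebraic irrational. Then $a_*(\gamma)<\bar a(\gamma)$ for all sufficiently large $\sigma$. The same holds whenever
$$\nu(0)(\gamma b-\log2)>\log\frac1{1-\gamma}+\frac{4b\,\mathbb E|\eta|}{1-\gamma},\tag{6}$$
and hence for all sufficiently small $\sigma$. In particular, for $\sigma\le1/4$, the discontinuities of $a_*$ in $[1/8,9/10]$ are exactly the algebraic irrationals.

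In these regimes, each sufficiently close rational tap costs $\Omega(C)$ more in $\varepsilon$ as $C\to\infty$, at every fixed $\delta$.

## 7 Evaluation

Take $\gamma=(\sqrt5-1)/2$, $C=1$ and $\varepsilon=3b/2$. Then
$$\lim_{\sigma\to0}\Delta_1^*=2\sqrt5-4\approx0.472,\qquad \lim_{\sigma\to0}\overline\Delta_1=\frac{\sqrt5-1}{2}\approx0.618.\tag{7}$$
At a fixed small noise scale, ratios of large consecutive Fibonacci numbers therefore have about 31% more risk than their limit.

To prove (7), take $h=(1,\gamma)$ by symmetry and put $\zeta=h-\xi$. Uniformly over words, the $P$-row tends in total variation to the weights $(1-|\zeta_t-h_t|)_+$. Discard outputs of weight below $1/b$, losing mass $o(1)$. Each remaining row has log-likelihood ratio at most $b+O(\log b)$. A total above $3b/2$ thus requires $\zeta_t\ge1-O(e^{-b/4})$ in both rows, which leaves at most one path.

Write $\zeta_t=1+x_t$. That path has mass $(1-x_1)(\gamma-x_2)+o(1)$. Conversely, fixed $x_1\in[0,1)$ and $x_2\in[0,\gamma)$ give log-likelihood ratio $2b+O(1)$. Real words allow $x_1=x_2=0$, giving $\gamma$.

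For register words, $f=z^2-z-1$ and $q=z-1/\gamma$. By Lemma 1, the attainable limits are those with $x_2\equiv(1+x_1)/\gamma\pmod 1$. Where positive, the mass decreases along each branch of this relation. The branches start at $x_1=0$, $2\gamma-1$ and $3\gamma-1$. The second gives the maximum, $(2-2\gamma)\gamma=2\sqrt5-4$.

## 8 Discussion

Certificates transfer safely in one direction. A bound for rational taps, plus the Lipschitz correction of Theorem 2, covers all nearby real taps. An exact bound for algebraic irrational taps need not cover any nearby rational implementation.

The jumps belong to guarantees over all deadlines. At a fixed deadline, the coupling in Appendix A.3 makes the profile continuous. Increasing the deadline and increasing the coefficient precision therefore do not commute.

Some cases remain open. For $m\ge2$, we do not decide the single budget with $D/m-1\le C<D/m$, and Theorem 3 excludes zero taps. At intermediate noise scales, we have not proved the inequality $a_0<\bar a$ required by Theorem 6. We also give no explicit lower bound on $\bar a-a_*$.

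# Supplementary proofs

Write $\|x\|$ for distance to $\mathbb Z$ and $\mathsf S$ for the forward shift. The letter $c$ denotes a positive constant that may change. We use that $\nu$ has Gaussian tails and variance at most $\sigma^2$ [3], together with these classical results [9,10].

- **Kronecker.** A point lies in the closure of a group $\mathbb Z^n\subset G\subset\mathbb R^n$ exactly when it pairs integrally with every integer vector that pairs integrally with all of $G$.
- **Weyl.** The multiples of an irrational number are equidistributed modulo one.
- **Dirichlet.** For real $\gamma$ and $X>1$, some integer $1\le l\le X$ has $\|l\gamma\|\le1/X$.
- **Liouville and Roth.** For $\gamma$ algebraic of degree $D\ge2$ and integers $l\ne0$, we have $\|l\gamma\|\ge c|l|^{1-D}$. Also $\|l\gamma\|\ge c_\tau|l|^{-1-\tau}$ for every $\tau>0$.

## A Preparation and the envelope

### A.1 Public preparation

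We follow [1, Appendix A.1]. In either preparation game, let $G_C(x,y)$ be the supremum of $\sum(xP-yQ)_+$. It is convex, homogeneous and 1-Lipschitz in each weight. Summing over the histories $\omega$ of the first run gives
$$G_C(x,y)=\max\Big\{(x-y)_+,\ \sup_{\beta,\pi}\sum_\omega G_{C-N(\omega)}\big(xP_\beta(\omega),yQ_\beta(\omega)\big)\Big\},\tag{A.1}$$
where $\pi$ is the run's action policy.

Append $m$ common-input releases to a physical policy, which cannot lower its payoff. When the registers agree, a zero action multiplies both weights by the same probability. A participation starts a run with a register word. Homogeneity and backward induction therefore bound the payoff by the register game.

Conversely, the register chain is irreducible because $\nu$ has full support. Its first moments are bounded, since $\mathbb E|K_t|\le\sigma+\sum_i|\gamma_i|\mathbb E|K_{t-i}|$. It is therefore recurrent, and the rules can wait for any register. At most $C$ waits are needed. Cutting them off at deadline $T$ loses mass tending to zero in both worlds. Thus the register game has value $\Delta_C^*$.

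### A.2 Proof of Lemma 1

For a register $s$, let $(y_t)_{t\ge1-m}$ equal $s$ for $t\le0$ and solve $(Fy)_t=0$ for $t\ge1$. On sequences vanishing for $t\le0$, the map $F$ is a linear automorphism of $\mathbb R^n$. Register words are exactly the words $FX$ with $X\in-(y_1,\dots,y_n)+\mathbb Z^n$ for some $s$.

The sum $\sum_{t=1}^nk_ty_t$ is linear in $s$. For an integer vector $k$, it is integral for every $s$ exactly when there are integers $k_{1-m},\dots,k_0$ making $\sum_{t=1-m}^nk_ty_t$ vanish identically. The initial values are arbitrary, so this means that $\chi$ divides $\sum_tk_tz^{t+m-1}$.

If $D=\infty$, only $k=0$ qualifies. Otherwise, the rational polynomials divisible by $\chi$ form the ideal generated by $f$. By Gauss's lemma, those with integer coefficients and degree below $n+m$ are the integer combinations of $z^{t-1}f$ for $1\le t\le n-L$. The corresponding pairings are
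$$(f(\mathsf S)X)_{t-m}=\sum_iq_i(FX)_{t+i}.$$
Kronecker's theorem gives (4). Applying the same identity to the integer sequences $K$ and $j$ gives the last assertion. ∎

### A.3 Proof of Theorem 2

Put $n=mC+1$. With a shared uniform $U$, the floors $\lfloor y+U\rfloor$ and $\lfloor y'+U\rfloor$ differ with probability at most $|y-y'|$. The laws of a run are therefore Lipschitz in its word, in total variation.

**Equality.** Induct on $C$ in (A.1), so that the continuation values of the two games agree. For fixed $\pi$, the sum is continuous in $\beta$. If $D>m(C+1)$, condition (4) is empty and register words are dense.

If $D=m$, then $(FK)_t$ and $h_t$ lie in $B^{-1}\mathbb Z$. Each path mass is affine in $\beta_t$ between consecutive points of this grid, so the sum is convex there. Move the coordinates to grid points one at a time without decreasing it. Lemma 1 completes the induction.

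**Continuity.** Fix a real-word policy with entries in $[0,1)$, and couple it at $\gamma$ and $\gamma'$ using shared draws. Within a run, all labels are bounded in magnitude by $\sum_{t\le n}(|\eta_t|+2)$. The probability of any disagreement is thus at most $Cn^2(\sigma+2)\|\gamma-\gamma'\|_1$. Under $Q$, the same argument applies to $K-j$. Hence $\overline\Delta_C$ is Lipschitz.

This coupling also makes the physical profile continuous at each fixed deadline. Its supremum $\Delta_C^*$ is lower semicontinuous. It lies below the continuous function $\overline\Delta_C$ and equals it on a dense set, which proves the remaining claims. ∎

## B Strict gaps at every noise scale

Limits in this appendix are taken as the integer $\alpha\to\infty$. Use coordinates $\zeta=h-\xi$, so the row masses are $\bar\nu(\zeta_t-h_t)$ under $P$ and $\bar\nu(\zeta_t)$ under $Q$.

### B.1 Row weights

Put $w_h(\zeta)=\bar\nu(\zeta-h)^\alpha\bar\nu(\zeta)^{1-\alpha}$ and $E=e^{b\alpha(\alpha-1)}$. For integers $z,s$, completing the square gives
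$$\nu(z-s)^\alpha\nu(z)^{1-\alpha}=E^{s^2}\nu(z-\alpha s).\tag{B.1}$$
The function $(x,y)\mapsto x^\alpha y^{1-\alpha}$ is convex. Applying Jensen's inequality to (2) gives
$$\sum_{\zeta\in\theta+\mathbb Z}w_h(\zeta)\le E^{\lceil|h|\rceil^2},\qquad \frac{w_1(\zeta)}{w_1(\alpha)}\le\frac{\bar\nu(\zeta-\alpha)}{\nu(0)},\tag{B.2}$$
where $w_1(\alpha)=E\nu(0)$.

**Lemma B1 (row localization).** Fix $h\notin\mathbb Z$ and let $s=\operatorname{sgn}(h)\lceil|h|\rceil$. Then $w_h(\alpha s)=E^{s^2}e^{O(\alpha)}$. Each coset of $\mathbb Z$ has a representative $\theta\in(-1,1)$ such that
$$\frac{w_h(\alpha s+k+\theta)}{w_h(\alpha s)}\le(1+o(1))\,e^{-bk^2-c\alpha|\theta|}\qquad(k\in\mathbb Z,\ |k|\le\alpha/2).$$
The remaining $k$ contribute $o(1)$ in total. Both estimates are uniform in the coset.

*Proof.* By reflection assume $h>0$. Put $\rho=h-s+1\in(0,1)$, choose $\theta\in[\rho-1,\rho)$, and let $z=\alpha s+k$. Then
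$$\bar\nu(z+\theta-h)=(\rho-\theta)\nu(z-s)+(1-\rho+\theta)\nu(z-s+1).$$
In particular $w_h(\alpha s)\ge\rho^\alpha E^{s^2}\nu(0)$. With (B.2), this proves the first claim.

For $z\ge\alpha/2$, the displayed mass is at most $(\rho-\theta+e^{-c\alpha})\nu(z-s)$. For large $\alpha$ we also have $\bar\nu(z+\theta)\ge A\nu(z)$, where
$$A=1-\theta\quad(\theta\ge0),\qquad A=1+2|\theta|/\rho\quad(\theta<0).$$
The second case uses $\nu(z-1)/\nu(z)=e^{b(2z-1)}$. In the two cases respectively,
$$\frac{\rho-\theta}{A}\le\rho\big(1-(1-\rho)\theta\big),\qquad \frac{\rho-\theta}{A}\le\rho\big(1-|\theta|/2\big).$$
Since $1-\rho\le A\le e^{2|\theta|/\rho}$, identity (B.1) gives the stated bound.

For all $z$, we have $\bar\nu(z+\theta)\ge\min(\rho,1-\rho)\nu(z)$. The remaining weights therefore sum to at most
$$e^{O(\alpha)}\Big(E^{s^2}\sum_{|k|>\alpha/2}\nu(k)+E^{(s-1)^2}\Big)\le E^{s^2}e^{-c\alpha^2}.\qquad∎$$

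### B.2 The dominant schedule

Call $\sum_t\lceil|h_t|\rceil^2$ the *energy* of an action sequence. The first row of a run contributes one. Other participations contribute at most four, and zero actions at most one. A run with $N$ participations thus has energy at most $(mN+1)+3(N-1)$.

The total energy is at most $S=(m+3)C-2$. Equality requires a single run with $C$ participations spaced exactly $m$ apart, each multiplying the previous sign by $\operatorname{sgn}\gamma_m$. Since all taps are nonzero, this schedule attains $S$. It is unique up to reflection, so take $j_1=1$. It has $n=mC+1$ rows, with $h_1=1$ and $h_t\notin\mathbb Z$ for $t\ge2$. Put $s_t=\operatorname{sgn}(h_t)\lceil|h_t|\rceil$.

Some real word has the path $\zeta_t=\alpha s_t$. Let $P_*,Q_*$ be its masses and define
$$e^{\varepsilon_\alpha}=(1-1/\alpha)P_*/Q_* .$$
Then $\varepsilon_\alpha=2b\alpha S+O(1)$, and this path alone gives $\overline\Delta_C(\varepsilon_\alpha)\ge P_*/\alpha$.

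For any history with masses $P,Q$, set
$$\lambda=\frac{P/Q}{P_*/Q_*},\qquad \Omega=\frac{P^\alpha Q^{1-\alpha}}{P_*^\alpha Q_*^{1-\alpha}}=\frac P{P_*}\lambda^{\alpha-1}.$$
Define its *score* by the left side of
$$\frac{\alpha}{P_*}(P-e^{\varepsilon_\alpha}Q)_+=\Omega\,\lambda^{-\alpha}(\alpha\lambda-\alpha+1)_+\le\Omega.\tag{B.3}$$
The last step is Bernoulli's inequality, as in the Rényi conversion of [3]. It suffices to bound the total score of register policies uniformly below one.

There are finitely many action sequences. By (B.2), histories following any one of energy below $S$ have total $\Omega$ at most $E^{-1}e^{O(\alpha)}=o(1)$. This holds for adaptive policies, because each row bound is uniform in the past. We may therefore keep only the dominant schedule, under the first word chosen.

Write $\zeta_1=\alpha+x$ and $\zeta_t=\alpha s_t+k_t+\theta_t$ for $t\ge2$, as in Lemma B1. Call a path *$M$-aligned* if $|x|\le M$, all $|k_t|\le M$, and all $|\theta_t|\le\alpha^{-1/2}$. The normalized row sums are uniformly bounded. Summing over the first row that fails alignment shows the following.

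> **Localization.** For each $\tau>0$, there is an integer $M$ such that, for all large $\alpha$ and every word, paths that are not $M$-aligned have total $\Omega$ at most $\tau$.

Finally, put $W_t=\sum_iq_is_{t+i}$. By Lemma 1, every path of a register word satisfies
$$\alpha W_t+\sum_{i=0}^Lq_i(\zeta_{t+i}-\alpha s_{t+i})\in\mathbb Z\qquad(1\le t\le n-L).\tag{B.4}$$

### B.3 An irrational window

Minimality of $f$ gives $f(0)=q_0\gamma_m\ne0$. It also shows that $q$ vanishes at no root of unity. Indeed, the roots of $\chi$ lie inside the unit circle, so a cyclotomic factor could be cancelled from $f$.

**Lemma B2.** Under the hypotheses of Theorem 3, $n-L\ge1$ and one of the following holds.

- **(I)** Some $W_t$ with $2\le t\le n-L$ is irrational.
- **(II)** Both $W_1$ and $\gamma_1$ are irrational.

For $m=1$ and $C\ge D$, case (I) holds.

*Proof.* If $m=1$, division by $z+\gamma$ expresses $q_i$ as an integer polynomial in $\gamma$ of degree exactly $D-1-i$. Since $s_t\ne0$, each $W_t$ is such a polynomial of degree $D-1$, and is irrational. Also $n-L=C+2-D$. This proves the scalar claims.

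Now let $m\ge2$. Here $n-L\ge m+1$. Define a two-sided sequence by
$$\tilde s_1=2,\qquad \tilde s_{1+i}=\operatorname{sgn}\gamma_i\quad(1\le i<m),\qquad \tilde s_{t+m}=(\operatorname{sgn}\gamma_m)\tilde s_t .$$
It agrees with $s$ for $1<t<n$. Put $\tilde W=q(\mathsf S)\tilde s$. Since $q_L\in\mathbb Z$, we have $W_t-\tilde W_t\in\mathbb Z$ for $2\le t\le m+1$. Also $W_1=\tilde W_1-q_0$.

Suppose (I) fails. By periodicity, every $\tilde W_t$ is rational. Some tap is irrational, so there is a $\mathbb Q$-linear functional sending $1$ to zero and the taps to integers $p_1,\dots,p_m$ with greatest common divisor one. Apply it to the integer sequence $\chi(\mathsf S)\tilde W=f(\mathsf S)\tilde s$. This gives $\sum_ip_i\tilde W_{t-i}=0$. The operator $q(\mathsf S)$ is injective on $2m$-periodic sequences, so
$$\sum_{i=1}^mp_i\tilde s_{t-i}=0\qquad\text{for all }t .$$
Exactly one of these $m$ entries of $\tilde s$ is even, and it takes every position as $t$ varies. Hence $\sum_lp_l-p_i$ is even for every $i$. All $p_i$ have the same parity and must be odd. Every tap is therefore irrational. So are $q_0=f(0)/\gamma_m$ and $W_1$, proving (II). ∎

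### B.4 Proof of Theorem 3

Fix $\tau>0$ and take $M$ from the localization statement.

**Case (I).** By (B.4), an aligned path forces $\alpha W_t$ to lie within $O(\alpha^{-1/2})$ of a fixed finite set modulo one. By Weyl's theorem, such $\alpha$ have density zero. For the others, the total score is at most $\tau+o(1)$. This proves the gap and the ratio assertion.

**Case (II).** Suppose two aligned paths first differ in row $t<n$, by an integer $k$ with $0<|k|\le2M$. Their next coordinates differ by $\gamma_1k$ modulo one. Both are within $\alpha^{-1/2}$ of an integer, which is impossible for large $\alpha$. Thus there are at most $2M+1$ aligned paths, and they differ only in the last row.

At most one of them has score at least $1/\alpha$. Such a score implies $P/P_*\ge\alpha^{-2}$ and $\lambda>1-1/\alpha$. The latter gives $P/P_*\le e\,\Omega\le2e$. But the last coordinates have magnitude $\alpha+O(1)$, so distinct ones give $P$-masses differing by a factor at least $e^{b\alpha}$.

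The total score is therefore at most $\tau+o(1)$ plus the value of $\Omega$ on one aligned path. For that path,
$$\Omega\le(1+o(1))\,\frac{\bar\nu(x)}{\nu(0)}\prod_{t\ge2}e^{-bk_t^2}.$$
Fix $0<\kappa<1/2$ and suppose $\|\alpha W_1\|\ge\kappa$. If every $k_t$ vanishes, (B.4) forces $|x|\ge\kappa/(2|q_0|)$ for large $\alpha$. Hence the total score is at most
$$\max\Big\{e^{-b},\ \frac{\bar\nu(\kappa/(2|q_0|))}{\nu(0)}\Big\}+\tau+o(1).$$
The maximum is below one and independent of $\tau$. For small $\tau$, we obtain a strict gap on a set of density $1-2\kappa$. Let $\kappa\downarrow0$. ∎

### B.5 Proof of Proposition 5

Let $Z_r\ge1$ be the supremum of $\sum P^\alpha Q^{1-\alpha}$ over continuations of the register game, just after a participation and with budget $r$ left. Put $w=w_{1+|\gamma|}(2\alpha)$.

For $r\ge D$, follow the game until $D$ more participations occur or it stops. One action sequence has energy $4D$. The finitely many others have smaller energy and total weight $o(w^D)$.

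The exceptional sequence consists of $D=L+1$ rows with nonintegral shifts. Its window sum is irrational, as in Lemma B2. By the argument of case (I), its weight is at most $w^D/4$ on a set of $\alpha$ of density one, uniformly in the register. Fix a large such $\alpha$. Then
$$Z_r\le\tfrac12w^DZ_{r-D}.$$
The moment of the whole game is thus $O(2^{-C/D}w^{C-1})$. Meanwhile, $P_*^\alpha Q_*^{1-\alpha}$ is a constant multiple of $w^{C-1}$, and $\varepsilon_\alpha$ is affine in $C$ with positive slope. Summing (B.3) finishes the proof. ∎

## C The rate criterion

Here $m=1$, expectations are under $P$, and $R=4b$. A run consists of $N$ participations and one zero action, its *echo*.

Convexity and (2) give $0\le g(y,h)\le b\lceil|h|\rceil^2\le R$. The function $g$ is Lipschitz on $\mathbb R\times[-2,2]$. Indeed, $\log\bar\nu$ grows quadratically and its derivative at most exponentially, while the weights have Gaussian tails. Also $g(-y,-h)=g(y,h)$.

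Put $r(z)=\nu(z-1)/\nu(z)$. Direct substitution gives
$$g(0,\gamma)=-\mathbb E_\nu\log(1-\gamma+\gamma r),\qquad g(0,1+\gamma)=b-\mathbb E_\nu\log(1-\gamma+\gamma e^{-2b}r).\tag{C.1}$$

### C.1 Potentials and the leading rate

Take either register words with $a=a_*$, or all words with $a=\bar a$. A state inside a run consists of the unread word, the last label and the last action. Let $V$ be the supremum of expected remaining reward, less $a$ per participation, over bounded continuations of that run. Set $V=0$ between runs.

We have $0\le V\le R$. An immediate echo earns a reward in $[0,R]$. Any other continuation can be copied by a fresh run from the same register and word. Copying changes only the first reward, and a fresh run has net value at most zero.

Choosing near-optimal continuations on finitely many outputs, and echoing on the rest, shows that every action has a nonnegative *gap*
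$$\Gamma=V-\big(g-a|j|+\mathbb EV_{\rm next}\big)\ge0 .$$
For a run with $\mathbb EN<\infty$, telescoping gives its *regret*
$$\mathbb E[aN-\mathcal G]=\mathbb E\sum\Gamma.\tag{C.2}$$

We prove Theorem 6(1) by the compensation argument of [1]. A row's log-likelihood ratio has bounded second moment, by $\log^2x\le x+1/x$ and (B.2) with $\alpha=2$. Center this ratio plus $V_{\rm next}$ and sum over the at most $2C$ rows of the register game. The total log-likelihood ratio is at most $a_*C$ plus a martingale of variance $O(C)$. Chebyshev's inequality gives $\varepsilon_C^*\le a_*C+O(\sqrt C)$.

Conversely, repeat a bounded run with ratio $a'$ until the budget is nearly spent. The log-likelihood ratio divided by $C$ tends to $a'$ in probability. The risk at any smaller linear threshold tends to one. Let $a'\uparrow a_*$.

### C.2 Continuity

Let $\bar a_M$ restrict $\bar a$ to $N\le M$. It is continuous in $\gamma$, by the coupling in A.3 and the Lipschitz bound on $g$. Cut a longer run after every $M$ participations and treat each piece as a fresh run. Each cut loses at most $R$, so $\bar a_M\le\bar a\le\bar a_M+R/M$. Hence $\bar a$ is continuous.

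At transcendental taps, Lemma 1 gives $a_*=\bar a$. At rational taps, fix a policy and any real $a$. Then $\mathbb E[\mathcal G-aN]$ is convex in each $\beta_t$ between grid points, by joint convexity of KL divergence. Moving to the grid again gives $a_*=\bar a$. Finally, $a_*$ is a supremum of continuous functions, indexed by integer registers and bounded policies. Theorem 6(2) follows as in A.3.

### C.3 Algebraic irrationals

If $a_0=\bar a$, then $a_*=\bar a$. For the converse, suppose $a_0<a_*=\bar a$. Use the potential $V$ of the real-word game.

**1. Small regret implies a short run.** Choose $M$ with $M(\bar a-a_0)\ge3R+1$. From register zero inside a run, any $M$ consecutive participations earn at most $Ma_0+R$ in expectation.

Let $\mathcal B$ be the set of integers $k$ with $\|\gamma^tk\|<\tau$ for $1\le t\le M$. The word of such a register is equivalent to one whose first $M$ entries are $O(\tau)$. For small $\tau$, the preceding reward from any $k\in\mathcal B$ is at most $Ma_0+2R$. The set $\mathcal B$ has bounded gaps, being a return-time set of a torus rotation. Every row therefore lands in it with conditional probability at least some $p>0$.

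From a register in $\mathcal B$, let $p'$ be the probability of an echo within $M$ rows. Comparing with a policy that keeps participating, the net value of these rows is at most
$$Ma_0+2R+Rp'-\bar aM(1-p').$$
Since $0\le V\le R$, their expected gaps sum to at least $1-(R+\bar aM)p'$. Apply this after each participation that lands in $\mathcal B$. Each row is counted at most $M$ times, so every bounded run with a register word satisfies
$$p\,\mathbb EN\le M(\text{regret}+R+\bar aM).\tag{C.3}$$

**2. An optimal run exists.** Since $a_*=\bar a$, some sequence of such runs has regret $o(\mathbb EN)$. By (C.3), $\mathbb EN$ is bounded and the regret tends to zero. Put their words in $[0,1)$. Pass to a subsequence along which words and policies converge pointwise.

The laws of any fixed number of rows converge in total variation. The limit word $\beta$ satisfies (4), and the limit policy has $\mathbb EN<\infty$ by Fatou's lemma. Along the sequence, rows after time $T$ have net value at most $R\Pr(N\ge T)=O(1/T)$. Letting $T\to\infty$ shows that the limit run has regret zero. All its gaps vanish, by (C.2).

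**3. Its entries lie on rounding boundaries.** We claim that $\beta_1\in\mathbb Z$, and that $\beta_t\in\mathbb Z+\gamma\mathbb Z$ whenever row $t$ is reached with positive probability.

Replace $\beta_t$ by $\beta_t+u$. Let $J(u)$ be the expected net reward of the first $t$ rows plus the subsequent value of $V$. Then $J(u)\le0=J(0)$. Up to a constant, $J$ is a weighted sum over histories of
$$g(y+u,h)+\sum_z\bar\nu(z+y+u)V_z,\qquad y=\gamma K_{t-1}+\beta_t .\tag{C.4}$$
Here $V_z\in[0,R]$ does not depend on $u$. These functions are uniformly Lipschitz. Each is convex until $y+u$ or $y+u-h$ crosses an integer.

If $y,y-h\notin\mathbb Z$, the second difference of (C.4) at zero is at least $cu^2$ for small $u$. To see this, put $\ell=(\log\bar\nu)'$. The KL summand at $\xi$ has second derivative $\bar\nu(\xi)(\ell(\xi)-\ell(\xi-h))^2$. As $\xi\to-\infty$ in $y+\mathbb Z$, we have $\ell(\xi)\to1/\{y\}$, where braces denote fractional part. If all these derivatives vanished, $h$ would be an integer. But $h\ne0$, and $\ell$ is strictly decreasing along each coset. So some summand has positive second derivative.

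For $t=1$, there is one history and $h=\pm1$, which proves $\beta_1\in\mathbb Z$. For $t>1$, suppose $\beta_t\notin\mathbb Z+\gamma\mathbb Z$, and set
$$u_X=\min_{|k|\le X}\|\gamma k+\beta_t\|>0 .$$
This tends to zero, so $u_{X+1}<u_X$ for infinitely many integers $X$. For those $X$, Liouville's inequality applied to the difference of the two minimizers gives $u_X\ge cX^{1-D}$.

Every history with $|K_{t-1}|<X$ gives a convex function on $[-u_X,u_X]$. The other histories have mass $O(e^{-cX^2})$, since $t$ is fixed. Keeping the curvature from one fixed history gives
$$J(u_X)+J(-u_X)\ge cu_X^2-O(u_Xe^{-cX^2})>0$$
for large such $X$. This contradicts $J\le0$.

**4. Every row is reached.** Suppose the largest possible value of $N$ is $t$. Fix a history with a $t$-th participation, of sign $+1$ after reflection. The policy then echoes whatever label $k$ is drawn.

Changing $\beta_{t+2},\beta_{t+3},\dots$ preserves regret zero. Thus the echo stays optimal for every such tail. With $y=\gamma k+\beta_{t+1}$,
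$$g(y,\gamma)\ge g(y,1+\gamma)-\bar a+\mathbb EV_{\rm next}.$$
Since $\gamma$ is irrational, we can make $\|y\|$ arbitrarily small.

The optimal run has an integral first phase, first reward $b$ and first gap zero. Its own tail therefore has mean value $\bar a-b$ after that row. Use this tail here, reflected if necessary and translated by the integer nearest $y$. Then $\mathbb EV_{\rm next}=\bar a-b+O(\|y\|)$. In the limit, $g(0,\gamma)\ge g(0,1+\gamma)-b$, contradicting (C.1).

**5. The word is zero.** By Steps 3 and 4, successive integer translations put the word in the form $\beta_t=\gamma n_t$, with $n_t\in\mathbb Z$ and $n_1=0$. Relation (4) becomes
$$\sum_{i=0}^{D-1}\gamma q_i\,n_{t+i}\in\mathbb Z\qquad(t\ge1).$$
Here $\gamma q_0=f(0)$ is an integer. For $1\le i<D$, $\gamma q_i$ is an integer polynomial in $\gamma$ of degree exactly $D-i$. These $D-1$ numbers and $1$ are linearly independent over $\mathbb Q$. Hence $n_{t+1}=0$ for every $t\ge1$.

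The zero word thus has a run with $\mathbb E\mathcal G=\bar a\,\mathbb EN<\infty$. Truncating it gives $a_0=\bar a$, a contradiction. This proves Theorem 6(3). ∎

## D Improving on the zero register

By Theorem 6, it suffices to prove $a_0<\bar a$. Unbiased rounding of $y$ has mean magnitude $|y|$. In a bounded run with the zero word, therefore, $\mathbb E[|K_t|\mid\text{past}]\le\gamma|K_{t-1}|+\mathbb E|\eta|$. The event $\{N\ge t\}$ is known before $K_t$ is drawn. Summing gives
$$\mathbb E\sum_{t\le N}|K_t|\le\frac{\mathbb E|\eta|}{1-\gamma}\,\mathbb EN.\tag{D.1}$$

### D.1 Small noise

The first row earns $b$. A later row with register zero earns at most $b|j|-\log(1-\gamma)$, by (C.1) and $g(0,1-\gamma)\le b$. Any other row earns at most $4b|K_{t-1}|$. Thus
$$a_0\le b+\log\frac1{1-\gamma}+\frac{4b\,\mathbb E|\eta|}{1-\gamma}.$$
One participation with word $(0,\gamma)$ gives $\bar a\ge b+\nu(0)g(\gamma,\gamma)$. The last reward is the divergence from $\nu$ of a mixture of $\nu$ and its unit translate, with weights $1-\gamma$ and $\gamma$. Mixing reduces the average divergence by at most the entropy of the weights. Hence $g(\gamma,\gamma)\ge\gamma b-\log2$, and (6) implies $a_0<\bar a$.

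Since $b\,\mathbb E|\eta|\to0$ as $b\to\infty$, condition (6) holds for small $\sigma$. For $b\ge8$, we have $\nu(0)>0.999$ and $4b\,\mathbb E|\eta|<0.022$. These bounds verify (6) at $\gamma=1/8$ and $9/10$. The difference of its two sides is concave in $\gamma$, which covers the interval between them.

### D.2 Large noise: expansion of a row

From now on, $\sigma\to\infty$ and constants depend only on $\gamma$. Put $v(y)=\{y\}(1-\{y\})$. We claim that, for $|h|\le2$,
$$g(y,h)=bh^2+b^2\big[(v(y)-v(y-h))^2-2h^2v(y-h)\big]+O(b^3).\tag{D.2}$$
Moreover, the $l$-th Fourier coefficient in $y$ of the remainder is $O(b^3/l^2)$ for $l\ne0$.

Let $X=\lfloor\xi+U\rfloor-\xi$ and $p=\{\xi\}$. Then $X$ is a centered Bernoulli variable and $X^2=(1-2p)X+v(\xi)$. Writing $\Lambda_p$ for its cumulant generating function, (2) gives
$$\log\bar\nu(\xi)=\log\nu(0)-b\xi^2-bv(\xi)+\Lambda_p\big(-b(2\xi+1-2p)\big).$$
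Under the $P$-row, $\xi$ is $\eta$ minus an independent centered Bernoulli variable of variance $v=v(y)$. Put $p'=\{y-h\}$, $v'=v(y-h)$, $d=1-2p'-2h$ and $Z=2\xi+d$. Then
$$g=bh^2+I(0)-I(h),\qquad I(h)=-bv'+\mathbb E\Lambda_{p'}(-bZ).$$
By Poisson summation, the second and fourth moments of $\eta$ are $\sigma^2$ and $3\sigma^4$, up to exponentially small errors. Omitting those errors,
$$\mathbb EZ^2=4\sigma^2+4v+d^2,\quad \mathbb EZ^3=12\sigma^2d+O(1),\quad \mathbb EZ^4=48\sigma^4+O(\sigma^2),\quad \mathbb EZ^5=O(\sigma^4).$$
The second, third and fourth cumulants are $v'$, $v'(1-2p')$ and $v'(1-6v')$. Taylor expansion through order five has remainder $O(t^6e^{O(|t|)})$, as do its first two derivatives in $p'$. Therefore
$$I(h)=b^2v'\Big[2v+\frac{d^2}2-(1-2p')d+\frac{1-6v'}2\Big]+O(b^3)=b^2v'(2v+2h^2-v')+O(b^3).$$
This proves (D.2).

Between rounding boundaries, the possible values of $Z=2\lfloor\xi-h\rfloor+1$ do not move. The phase enters only through the Bernoulli weights and $p'$, so the same estimates hold after two derivatives in $y$. The remainder is continuous and has at most two smooth pieces per period. Integrating by parts twice gives its Fourier bound.

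### D.3 Three stationary runs

For $u\in\{-1,0,1\}$, use the word $\beta_t=-u$ and participate repeatedly with sign $+1$. The labels follow
$$K'=u+\eta-\lfloor\gamma K+U\rfloor .$$
Shared draws contract mean distance by the factor $\gamma$. This chain has a stationary law $\mu_u$ with first absolute moment $O(\sigma)$. Put $G(y)=g(y,1+\gamma)$ and $r_u=\mathbb E_{\mu_u}G(\gamma K)$. Long runs give $\bar a\ge r_u$. We prove
$$\max(r_1,r_{-1})\ge r_0+\sigma^{-8-o(1)}.\tag{D.3}$$

Write $\mathrm e(\theta)=e^{2\pi i\theta}$, $\varphi(\theta)=\mathbb E\,\mathrm e(\theta\eta)$ and $\operatorname{sinc}\theta=\sin(\pi\theta)/(\pi\theta)$. Poisson summation gives, for $\sigma\ge1$,
$$e^{-2\pi^2\sigma^2\|\theta\|^2}\le\varphi(\theta)\le3e^{-2\pi^2\sigma^2\|\theta\|^2}.$$
Applied to the triangular rounding weights, it shows that $\psi_u(\theta)=\mathbb E_{\mu_u}\mathrm e(\theta K)$ satisfies
$$\psi_u(\theta)=\mathrm e(u\theta)\varphi(\theta)\sum_{k\in\mathbb Z}\operatorname{sinc}^2(\theta+k)\,\psi_u(-\gamma(\theta+k)).\tag{D.4}$$
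Let $\vartheta=(\log\sigma)/\sigma$. Since $|\psi_u|\le\varphi$, frequencies with $\|\theta\|>\vartheta$ contribute less than any power of $1/\sigma$. By Roth's theorem, integers $l$ with $\|l\gamma\|\le2\vartheta$ are spaced at least $\sigma^{1-o(1)}$ apart. Hence
$$\sum_{l\ne0,\ \|l\gamma\|\le2\vartheta}l^{-2}\le\sigma^{-2+o(1)}.\tag{D.5}$$

For $|\theta|\le\vartheta$, the terms $k\ne0$ in (D.4) thus total at most $\theta^2\sigma^{-2+o(1)}$. Iterate the term $k=0$ and put $\omega=1/(1+\gamma)$. This gives
$$\psi_u(\theta)=\mathrm e(u\omega\theta)\Pi(\theta)+O(\sigma^{-4+o(1)}),\qquad \Pi(\theta)=\prod_{t\ge0}\varphi(\gamma^t\theta)\operatorname{sinc}^2(\gamma^t\theta).$$
The function $\Pi$ is even, lies in $[0,1]$, and is at least $c$ on $|\theta|\le1/\sigma$.

We average the two shifted runs with weights chosen so that
$$\tfrac{1+\omega}2\,\mathrm e(\omega\theta)+\tfrac{1-\omega}2\,\mathrm e(-\omega\theta)-1=\omega^2(\mathrm e(\theta)-1)+O(|\theta|^3).$$
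Let $\theta_l$ be $l\gamma$ minus its nearest integer, and let $\sum'$ range over $l\ne0$ with $|\theta_l|\le\vartheta$. By (D.2), $\hat G(l)=O(b^2/l^2)$. Using (D.5),
$$\tfrac{1+\omega}2r_1+\tfrac{1-\omega}2r_{-1}-r_0=\omega^2{\sum}'\hat G(l)\Pi(\theta_l)(\mathrm e(\theta_l)-1)+O(b^2\sigma^{-5+o(1)}).$$

Now substitute (D.2). Its remainder is absorbed in the error. The function $A(y)=(v(y)-v(y-\gamma))^2$ satisfies $A(\gamma-y)=A(y)$. Thus $\hat A(l)\mathrm e(\theta_l)=\hat A(-l)$, and its contribution cancels between $l$ and $-l$. Since $\hat v(l)=-1/(2\pi^2l^2)$, the remaining contribution is
$$b^2{\sum}'\frac{\Pi(\theta_l)\,(1-\cos2\pi\theta_l)}{\pi^2l^2}.$$
Every term is nonnegative. Dirichlet's theorem supplies $1\le l\le\sigma$ with $|\theta_l|\le1/\sigma$, and Roth's theorem gives $|\theta_l|\ge\sigma^{-1-o(1)}$. This term is at least $b^2\sigma^{-4-o(1)}$, which dominates the error and proves (D.3).

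### D.4 Adaptation from zero

It remains to show that stopping and sign changes cannot recover this difference. For the chain with $u=0$, define
$$H(k)=\sum_{t\ge0}\big(\mathbb E_kG(\gamma K_t)-r_0\big).$$
The oscillation of $G$ is $O(b^2)$. Coupled with a stationary chain, $K_t$ disagrees with probability $O(\gamma^t(|k|+\sigma))$. Hence $H(k)=O(b^2\log(|k|+\sigma))$, and $H(k)=G(\gamma k)-r_0+\mathbb E_kH(K')$.

For last action $d=\pm1$, put $\Psi(k,d)=H(dk)+b(\gamma+\gamma^2)$, and set $\Psi(k,0)=0$. In a run with the zero word, consider the residual
$$g(\gamma k,j+\gamma d)-r_0|j|+\mathbb E_k\Psi(K',j)-\Psi(k,d).$$
It vanishes when $j=d\ne0$. By (D.2), its leading term is $-\gamma b$ for a first row or an echo, and $-4\gamma b$ for a sign change. In these cases the error is $O(b^2\log(|k|+\sigma))$.

For a small $c>0$ and large $\sigma$, the residual is therefore nonpositive when $|k|\le e^{c\sigma^2}$. Otherwise it is at most $e^{-c\sigma^2}|k|$. Summing over the run and applying (D.1) gives
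$$a_0\le r_0+O(\sigma e^{-c\sigma^2}).$$
Together with (D.3), this proves $a_0<\bar a$ for all large $\sigma$ and completes the proof of Theorem 7. ∎
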